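# An elementary proof of the convex and concave relaxation theorem for parametric ODEs

Claude

*Autonomous unpublished manuscript*

### SUMMARY

A theorem of Scott, Chachuat and Barton states that the solution of a parametric system of ordinary differential equations (ODEs) is bounded below and above by the solution of an auxiliary system, the bounds being convex and concave in the parameters. The auxiliary system is assumed to have continuous data, to be globally Lipschitz in its states, to start from relaxations of the initial condition, and to map relaxations of the state to relaxations of its derivative. The known proof rests on successive approximations and on the convexity of parametric integrals. Here the theorem is deduced, in full generality, from one scalar inequality for the distance between the auxiliary solution and the set of valid relaxations. The proof involves no integrals and uses no theorem about ODEs. It applies unchanged when only short Euler steps are required to preserve relaxations.

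**KEY WORDS:** Convex relaxations; Dynamic optimization; Flow invariance; Ordinary differential equations

## 1. INTRODUCTION

This article gives a short proof of the main result of Scott, Chachuat and Barton [1, Theorem 4.1]. That result concerns ODEs whose initial conditions and right-hand sides depend on a vector of parameters. It identifies a class of auxiliary ODEs, called C-systems, whose solutions provide a convex underestimator and a concave overestimator of every state at each fixed time.

Such estimators supply the lower bounds needed by branch-and-bound methods for dynamic optimization [2]. The theorem is useful because C-systems can be generated automatically from generalized McCormick relaxations [3]. It has also been applied to stochastic optimal control [4].

To our knowledge, the original proof is the only one available at this level of generality. It writes the auxiliary system in integral form and starts the Picard iteration from constant bounds. By induction, using a theorem on the convexity of parametric integrals [1, Theorem 2.1], every iterate is shown to be a relaxation. A separate theorem [1, Theorem A.1] shows that the iterates converge to the solution, by means of factorial estimates, a uniform Cauchy argument and passage to the limit under the integral. This last part can be abbreviated by invoking the contraction principle in Bielecki's weighted norm [5], but the integral operator and the proof that it preserves relaxations are still needed. Later methods [6, 7] treat other auxiliary systems, under their own hypotheses, using the theory of differential inequalities.

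The proof given here follows a single number: the distance $d(t)$ from the auxiliary solution at time $t$ to the set of relaxations of the true state at time $t$. An Euler step of length $h$, widened by a constant of size $o(h)$, turns any relaxation at time $t$ into one at time $t+h$. The triangle inequality then gives

$$d(t+h)\le(1+Lh)\,d(t)+o(h)$$

uniformly in $t$, where $L$ is a Lipschitz constant. Since $d$ starts at zero, it stays at zero. This proves convexity, concavity and both bounds together. The only analytic tools are uniform continuity and the mean value theorem; no integral operator, fixed-point theorem or comparison theorem is needed. The proof applies to any solution of the auxiliary system, so it does not rederive the textbook fact that exactly one exists (see Remark 4.1).

The ingredients have precedents. Testing the invariance of a set by an Euler step goes back to Nagumo [8] and Brezis [9], and estimating the distance to the set is a standard technique of that theory; see Redheffer and Walter [10] for normed spaces. Relaxations are propagated through fixed-step integration schemes in [11], and through Taylor steps with enclosed truncation error in [12]. Passing from discrete to continuous-time enclosures is familiar in reachability analysis [13]. There is also a short proof of convex dependence on initial data in [14, Appendix A], but it assumes a convex, quasi-monotone right-hand side and relies on a comparison theorem. What is offered here is the application of the distance technique to the time-varying set of relaxations, where it can be carried out directly in a few lines.

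Notation is fixed in §2 and the ODEs are described in §3. Section 4 contains the proof and records the weaker hypothesis that it actually uses. In §5, an example is given to which the new argument applies although the Picard iterates fail to be relaxations.

## 2. PRELIMINARIES

Let $P\subset\mathbb R^{n_p}$ be nonempty, compact and convex. Inequalities, convexity and concavity are understood componentwise. For a continuous vector function $\mathbf g$ on $P$, put

$$\|\mathbf g\|=\max_{\mathbf p\in P}\max_i|g_i(\mathbf p)|.$$

Let $\mathbf e=(-\mathbf 1,\mathbf 1)\in\mathbb R^{n_x}\times\mathbb R^{n_x}$, where $\mathbf 1$ is the vector of ones.

*Definition 2.1*

Let $\mathbf g:P\to\mathbb R^{n_x}$ be continuous. A continuous function $\mathbf w=(\boldsymbol\phi,\boldsymbol\psi):P\to\mathbb R^{n_x}\times\mathbb R^{n_x}$ *relaxes* $\mathbf g$ if $\boldsymbol\phi$ is convex, $\boldsymbol\psi$ is concave, and $\boldsymbol\phi\le\mathbf g\le\boldsymbol\psi$ on $P$.

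Apart from continuity, this definition consists of non-strict linear inequalities between function values. The following rules are therefore immediate.

- **(R1)** If $\mathbf w$ relaxes $\mathbf g$, $\hat{\mathbf w}$ relaxes $\hat{\mathbf g}$, and $h\ge0$, then $\mathbf w+h\hat{\mathbf w}$ relaxes $\mathbf g+h\hat{\mathbf g}$.
- **(R2)** If $\mathbf w$ relaxes $\mathbf g$ and $\|\hat{\mathbf g}-\mathbf g\|\le r$, then $\mathbf w+r\mathbf e$ relaxes $\hat{\mathbf g}$.
- **(R3)** A uniform limit of functions that relax $\mathbf g$ also relaxes $\mathbf g$.

## 3. PROBLEM STATEMENT

Let $I=[t_0,t_f]$ and let $D\subset\mathbb R^{n_x}$ be open. The system to be relaxed is

$$\dot{\mathbf x}(t,\mathbf p)=\mathbf f(t,\mathbf p,\mathbf x(t,\mathbf p)),\qquad \mathbf x(t_0,\mathbf p)=\mathbf x_0(\mathbf p).\tag{1}$$

As in [1, Definition 3.1], a *solution* of a parametric system is a continuous function on $I\times P$ that is differentiable in $t$ and satisfies the equations everywhere. Derivatives at the endpoints of $I$ are one-sided.

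*Assumption 3.1*

The functions $\mathbf f:I\times P\times D\to\mathbb R^{n_x}$ and $\mathbf x_0:P\to D$ are continuous, and $\mathbf x:I\times P\to D$ is a solution of (1).

*Remark 3.1*

In [1] it is further assumed that $P$ is an interval, that $D$ is connected, that $\mathbf f$ is locally Lipschitz in the state, and that $\mathbf x$ is unique. These assumptions play no role below.

For any function $\mathbf y$ on $I\times P$, we abbreviate $\mathbf y(t,\cdot)$ to $\mathbf y(t)$. The goal is to relax $\mathbf x(t)$ for every $t\in I$.

## 4. THEORETICAL DEVELOPMENT

The auxiliary system of [1] has two vector states $\mathbf c$ and $\mathbf C$, with right-hand sides $\mathbf u$ and $\mathbf o$ and initial values $\mathbf c_0$ and $\mathbf C_0$. Writing $\mathbf z=(\mathbf c,\mathbf C)$, $\mathbf F=(\mathbf u,\mathbf o)$ and $\mathbf z_0=(\mathbf c_0,\mathbf C_0)$, it reads

$$\dot{\mathbf z}(t,\mathbf p)=\mathbf F(t,\mathbf p,\mathbf z(t,\mathbf p)),\qquad \mathbf z(t_0,\mathbf p)=\mathbf z_0(\mathbf p).\tag{2}$$

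*Assumption 4.1*

The functions $\mathbf z_0:P\to\mathbb R^{2n_x}$ and $\mathbf F:I\times P\times\mathbb R^{2n_x}\to\mathbb R^{2n_x}$ are continuous, and there is $L\ge0$ such that

$$\|\mathbf F(t,\mathbf p,\mathbf a)-\mathbf F(t,\mathbf p,\mathbf b)\|_\infty\le L\|\mathbf a-\mathbf b\|_\infty,\qquad \forall (t,\mathbf p)\in I\times P,\quad\forall\,\mathbf a,\mathbf b\in\mathbb R^{2n_x}.$$

This is Assumption 4.1 of [1]. The Lipschitz constant $L_{\mathbf{uo}}$ given there refers to the 1-norm, and one may take $L=2n_xL_{\mathbf{uo}}$.

For a continuous $\mathbf w:P\to\mathbb R^{2n_x}$, let $\mathbf F(t,\mathbf w)$ denote the continuous function $\mathbf p\mapsto\mathbf F(t,\mathbf p,\mathbf w(\mathbf p))$.

*Definition 4.1*

System (2) is a *C-system* of (1) on $P$ if Assumption 4.1 holds and

1. $\mathbf z_0$ relaxes $\mathbf x_0$;
2. for every $t\in I$, if $\mathbf w$ relaxes $\mathbf x(t)$, then $\mathbf F(t,\mathbf w)$ relaxes $\dot{\mathbf x}(t)$.

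In [1, Definition 4.2], Condition 2 is stated for the time-$t$ sections of continuous functions on $I\times P$. The two formulations are equivalent, since a continuous function on $P$ can be extended to be constant in time.

*Theorem 4.1* (Scott, Chachuat and Barton)

Let Assumption 3.1 hold, let (2) be a C-system of (1) on $P$, and let $\mathbf z=(\mathbf c,\mathbf C)$ be a solution of (2). Then $\mathbf z(t)$ relaxes $\mathbf x(t)$ for every $t\in I$. That is, $\mathbf c(t,\cdot)$ is convex, $\mathbf C(t,\cdot)$ is concave, and $\mathbf c\le\mathbf x\le\mathbf C$ on $I\times P$.

*Proof*

Define

$$d(t)=\inf\{\|\mathbf z(t)-\mathbf w\|:\ \mathbf w\text{ relaxes }\mathbf x(t)\}.$$

This is finite, because the constant function $\|\mathbf x(t)\|\,\mathbf e$ relaxes $\mathbf x(t)$. Condition 1 gives $d(t_0)=0$. By (R3), it suffices to prove that $d(t)=0$ for all $t\in I$.

Put $\mathbf y=(\mathbf x,\mathbf z)$. By (1) and (2), $\dot{\mathbf y}$ is continuous on the compact set $I\times P$. Hence

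$$\omega(h)=\sup\{\|\dot{\mathbf y}(s)-\dot{\mathbf y}(t)\|:\ s,t\in I,\ |s-t|\le h\}$$

tends to zero with $h$. Let $t_0\le t<t+h\le t_f$. The mean value theorem, applied to each component at each $\mathbf p$, gives

$$\|\mathbf y(t+h)-\mathbf y(t)-h\dot{\mathbf y}(t)\|\le h\omega(h).\tag{3}$$

Suppose that $\mathbf w$ relaxes $\mathbf x(t)$. By Condition 2 and (R1),

$$\mathbf w+h\mathbf F(t,\mathbf w)\quad\text{relaxes}\quad\mathbf x(t)+h\dot{\mathbf x}(t).\tag{4}$$

By (R2) and the $\mathbf x$-components of (3), the function $\mathbf w^+=\mathbf w+h\mathbf F(t,\mathbf w)+h\omega(h)\mathbf e$ therefore relaxes $\mathbf x(t+h)$. The $\mathbf z$-components of (3) now yield

$$
\begin{aligned}
d(t+h)&\le\|\mathbf z(t+h)-\mathbf w^+\|\\
&\le\|\mathbf z(t)-\mathbf w\|+h\|\mathbf F(t,\mathbf z(t))-\mathbf F(t,\mathbf w)\|+2h\omega(h)\\
&\le(1+Lh)\|\mathbf z(t)-\mathbf w\|+2h\omega(h).
\end{aligned}
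$$

Taking the infimum over $\mathbf w$ gives

$$d(t+h)\le(1+Lh)\,d(t)+2h\omega(h).\tag{5}$$

Finally, fix $t\in(t_0,t_f]$ and apply (5) $N$ times with $h=(t-t_0)/N$, starting from $d(t_0)=0$:

$$d(t)\le2h\omega(h)\sum_{k=0}^{N-1}(1+Lh)^k\le2(t-t_0)\,e^{L(t-t_0)}\,\omega(h).$$

Letting $N\to\infty$ shows that $d(t)=0$. $\square$

*Remark 4.1*

Under Assumption 4.1 alone, the initial value problem (2) has exactly one solution on all of $I$ for each $\mathbf p$, and this solution is jointly continuous in $(t,\mathbf p)$. This is the classical existence and continuous dependence theorem for globally Lipschitz systems [15, §§10 and 13]. Thus the function $\mathbf z$ in Theorem 4.1 always exists and is unique, and $\mathbf c$ and $\mathbf C$ are state relaxations in the sense of [1, Definition 3.2]. The classical theorem says nothing about relaxations and was not used in the proof.

### 4.1. A weaker sufficient condition

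Condition 2 entered the proof only through (4), and only for small $h$. It can therefore be replaced by that statement.

*Corollary 4.1*

Let Assumptions 3.1 and 4.1 hold, and let $\mathbf z_0$ relax $\mathbf x_0$. Suppose there is $h_0>0$ such that (4) holds whenever $t\in I$, $0<h\le h_0$ and $\mathbf w$ relaxes $\mathbf x(t)$. If $\mathbf z$ is a solution of (2), then $\mathbf z(t)$ relaxes $\mathbf x(t)$ for every $t\in I$.

*Proof*

The preceding proof gives (5) for $h\le h_0$, and its last step applies for all sufficiently large $N$. $\square$

Unlike Condition 2, this hypothesis allows an underestimator to increase faster than the state at points where it lies strictly below the state. The value of that freedom is known from the differential inequality approach of [6].

## 5. SAMPLE PROBLEM

The following example shows that the argument of §4 does not depend on the property underlying the original proof, namely that Picard iteration preserves relaxations.

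*Example 5.1*

Let $I=P=[0,1]$ and consider $\dot x=-x^2$, $x(0,p)=p$. The solution $x(t,p)=p/(1+tp)$ takes values in $[0,1]$. Define $H(s)=s^2$ for $|s|\le1$ and $H(s)=2|s|-1$ otherwise. This function is convex and has Lipschitz constant 2, so the system

$$\dot c=-c,\qquad \dot C=-H(C),\qquad c(0,p)=C(0,p)=p\tag{6}$$

satisfies Assumption 4.1. Its initial values relax $x_0$.

Let $(\phi,\psi)$ relax $x(t)$ and let $0<h\le\frac12$. Then $(1-h)\phi$ is convex and

$$(1-h)\phi\le(1-h)x(t)\le x(t)-hx(t)^2.$$

The function $s\mapsto s-hH(s)$ is concave and nondecreasing. Hence $\psi-hH(\psi)$ is concave and is at least $x(t)-hx(t)^2$. This verifies (4), so Corollary 4.1 applies. The resulting relaxations are $c(t,p)=pe^{-t}$ and $C(t,p)=p/(1+tp)$, the second of which is exact.

In contrast, Picard iteration for (6), started from the valid constant bounds $(0,1)$, produces $(p,\,p-t)$ as its first iterate. This is not a relaxation, because $p>x(t,p)$ whenever $t,p>0$.

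## 6. CONCLUSION

The relaxation theorem for C-systems has been reduced to the scalar inequality (5). The hypothesis on the right-hand side makes a slightly widened Euler step preserve relaxations, and the Lipschitz condition limits the growth of the distance over that step. Neither the convergence theory of successive approximations nor the convexity of parametric integrals is required. Under the same continuity, Lipschitz and initial conditions, the proof covers every auxiliary system whose short Euler steps satisfy (4).
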